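# Controlling a Partially Observable Random Population is Ackermann-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mascle, Shirmohammadi and Totzke [10] prove that it is EXPTIME-hard to decide whether, for every $n$, a controller who broadcasts actions can drive $n$ copies of a Markov decision process into a target state with probability one. The question goes back to Bertrand et al. [3]. Colcombet, Fijalkow and Ohlmann [4] showed that it is decidable, and Gimbert, Mascle and Totzke [7] that it is EXPTIME-complete. In these results the controller sees the exact state of every copy.

We remove this assumption. States carry colours, the controller sees the colour of each copy, and the target is absorbing. The lower bound then rises from EXPTIME to ACKERMANN, even if only two states share a colour. The proof is by reduction from coverability in reset nets, and we give a matching upper bound for arbitrary colourings. If the controller sees only how many copies have each colour, the problem is undecidable.

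## 1 Definitions

**Population Control.** A *coloured MDP* $\mathcal M=(Q,\Sigma,\delta,\chi)$ has finite sets $Q$ of states and $\Sigma$ of actions, a distribution $\delta(q,a)$ over $Q$ for each state and action, and a colour $\chi(q)$ for each state. States in the support of $\delta(q,a)$ are the *$a$-successors* of $q$. One state is initial and one is final. Throughout, the final state is absorbing.

The product $\mathcal M^{(n)}$ consists of $n$ *components* that start in the initial state. In each step they all receive the same action and move independently according to $\delta$. A component *marks* the state it occupies. A *strategy* maps the earlier actions and the vectors of colours seen so far to a distribution over actions. It may depend on $n$. It *synchronizes* $\mathcal M^{(n)}$ if all components reach the final state with probability one. It is *anonymous* if it uses only the number of occurrences of each colour in each of these vectors.

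PartialControl asks whether $\mathcal M^{(n)}$ can be synchronized for every $n\ge1$. AnonymousControl asks the same for anonymous strategies.

**Beliefs.** A *belief* is a non-empty set of states of one colour. To obtain the $a$-successors of a belief $B$, collect all $a$-successors of its states and partition them by colour. A *pointed belief* is a pair $(B,q)$ with $q\in B$. Its $a$-successors are the pairs $(B',q')$ where $q'$ is an $a$-successor of $q$ and $B'$ is the $a$-successor of $B$ containing $q'$. Let $V$ be the set of beliefs and $S$ the set of pointed beliefs.

A *view* is a multiset $x\in\mathbb N^V$, and $|x|$ denotes its size. A *refinement* of $x$ is a multiset $y\in\mathbb N^S$ that yields $x$ when the points are erased. It is *final* if all its points are the final state. The $a$-successors of a view or refinement arise by replacing each element with one of its $a$-successors.

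Let $\Gamma$ be a set of views. An action $a$ is *$\Gamma$-safe* at $x$ if all $a$-successors of $x$ lie in $\Gamma$. A *$\Gamma$-path* is a finite, possibly empty, sequence of steps between refinements, each using an action that is $\Gamma$-safe at the current view. Put
$$\Phi(\Gamma)=\{x\mid\text{every refinement of $x$ has a $\Gamma$-path to a final refinement}\}.$$
The operator $\Phi$ is monotone. We call $\Gamma$ *winning* if $\Gamma\subseteq\Phi(\Gamma)$. The next lemma is the usual belief construction (see [2]), applied to each component.

**Lemma 1.** *$\mathcal M^{(n)}$ can be synchronized iff some winning set contains the view $n\cdot\{q_0\}$, where $q_0$ is the initial state.*

*Proof.* An observed history determines a belief $B_i$ for each component $i$: start from $\{q_0\}$ and follow the observed colours. The probability of a finite play is a product of transition probabilities of single components and of factors that depend only on the observed history. So after a history of positive probability, the possible vectors of states are exactly those in $B_1\times\dots\times B_n$.

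Given a synchronizing strategy, let $\Gamma$ consist of the views of all histories of positive probability. Every action played with positive probability after such a history is $\Gamma$-safe at its view. Every refinement of that view describes the end of a play of positive probability. Since the final state is absorbing, this play has an extension of positive probability that ends with all components final. The extension gives a $\Gamma$-path, so $\Gamma$ is winning.

Conversely, given a winning set $\Gamma$ containing the initial view, play uniformly among the $\Gamma$-safe actions, and arbitrarily if there are none. The vector of pointed beliefs is then a finite Markov chain. Until it is final, its view stays in $\Gamma$, and a final vector remains reachable. Hence one is reached almost surely. ∎

If $\chi$ is injective, the strategy just constructed is anonymous. Both of our problems then coincide with the problem PopulationControl of [10]. In that case an absorbing final state is no restriction: add an action that leads from the old final state to a new absorbing one, and from all other old states to a losing sink.

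**Reset Nets.** A *reset net* has finitely many locations, counters over $\mathbb N$, and rules $(\ell,\mathit{op},\ell')$. The operation $\mathit{op}$ increments a counter, decrements it, or resets it to zero. A decrement is blocked at zero. ResetCoverability asks whether some run leads from a location $\ell_0$, with all counters zero, to a location $\ell_f$.

Let $\mathrm{Ack}$ be the Ackermann function. The class ACKERMANN contains the problems decidable in time $\mathrm{Ack}(p(\text{input size}))$ for some primitive recursive $p$. It is closed under complement, and hardness refers to primitive recursive reductions [12].

**Proposition 2** (Schnoebelen [13]; see also [12]). *ResetCoverability is ACKERMANN-hard.*

## 2 The Reduction

As in [10], the controller must send components to the target one at a time, and each must first survive a simulation. The selected component, called the *leader*, picks rules of a reset net at random. The value of a counter is the number of components on a dedicated state. The controller loses if the simulation reaches $\ell_f$, so she prefers small values. The difficulty is to make her perform increments.

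For an increment, the leader secretly becomes either idle or armed. An armed leader eventually raises an alarm, and whatever the controller holds in her hand at that moment is added to the counter. She would like to wait for the alarm with an empty hand. But an idle leader never raises it, and then her only way forward is to pass the whole pool of spare components through her hand. Since she can rule out neither case, she must risk an increment.

This is also where the EXPTIME upper bound of [7] stops applying. The proof of its Isolation Lemma turns an arbitrarily small risk into zero risk, which is valid in finite, fully observable MDPs. Here a long wait makes the risk of an increment small, but never zero.

Fix a reset net with locations $\ell_0,\ell_f$. We borrow the following vocabulary from [10]. An action *takes* a state to its successors, and all distributions are uniform. A state *ignores* an action that takes it only to itself; this is the default when nothing is specified. The final state Heaven and the state Hell always ignore every action. An action is *angelic* for a state if it takes it only to Heaven, and *daemonic* if it takes it to Hell.

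Apart from Heaven, Hell and the initial state Start, our MDP $\mathcal M$ has three kinds of states:

- *worker states* Pool, Hand, Done, Ready, Left, Right, and $C_c$ for each counter $c$;
- *leader states* Leader, Quit, Idle, Armed, Alarm, and $\mathrm{Pick}_\rho$ for each rule $\rho$;
- *control states*, which are the vertices of the graph described below.

Idle and Armed share a colour. Every other state has a colour of its own.

**Control.** Each edge $s\to s'$ of the control graph is a separate action, although we reuse names. It takes $s$ to $s'$ and is daemonic for all other control states. A component on a control state therefore forces the controller to follow the graph. Below we list only the effects on worker and leader states.

**Drawing.** This gadget combines the waiting gadget of [10] with the bottleneck of [7, Example 1]. A *draw from $P$ to $P'$* connects control states $s$ and $s'$ through two fresh control states $\alpha,\beta$.

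| Edge | Name | Effect |
|---|---|---|
| $s\to\alpha$ | enter | none |
| $\alpha\to\alpha$ | wait | takes each of $P$ and Ready to both $P$ and Ready |
| $\alpha\to\beta$ | split | takes Ready to Left and Right |
| $\beta\to s'$ | left | takes Left to $P'$; daemonic for Right |
| $\beta\to s'$ | right | takes Right to $P'$; daemonic for Left |

If $P$ is marked, the controller can almost surely move exactly one component to $P'$. She plays wait until exactly one component marks Ready, then split, and then left or right according to what she sees.

**Rounds.** There are control states Home and Exit, states $\ell$ and $\ell^?$ for each location $\ell$, and a state $\rho$ for each rule $\rho$. A draw from Pool to Leader connects Home to $\ell_0$. We add the following edges, where $\ell\ne\ell_f$ and $\rho$ ranges over the rules leaving $\ell$. No edge leaves $\ell_f$.

| Edge | Name | Effect |
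|---|---|---|
| $\ell\to\ell^?$ | ask | takes Leader to Quit and to the Pick states of all rules leaving $\ell$ |
| $\ell^?\to\mathrm{Exit}$ | quit | daemonic for all Pick states |
| $\ell^?\to\rho$ | obey | takes $\mathrm{Pick}_\rho$ to Idle and Armed if $\rho$ is an increment, and to Leader otherwise; daemonic for Quit and the other Pick states |
| $\mathrm{Exit}\to\mathrm{Home}$ | clear | angelic for all leader states; takes all worker states to Pool |

**Resets and Decrements.** Let $\rho$ be a rule with target location $\ell'$. If it resets $c$, an edge $\rho\to\ell'$ takes $C_c$ to Pool. If it decrements $c$, a draw from $C_c$ to Pool connects $\rho$ to $\ell'$. In that case there is also an edge $\rho\to\mathrm{Exit}$, named zero, which is daemonic for $C_c$.

**Increments.** Let $\rho$ increment $c$ and have target $\ell'$. We add control states $\rho_1,\rho_2$, connect $\rho$ to $\rho_1$ by a draw from Pool to Hand, and add four edges.

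| Edge | Name | Effect |
|---|---|---|
| $\rho_1\to\rho_2$ | probe | takes Armed to Armed and Alarm |
| $\rho_2\to\rho$ | pass | takes Hand to Done; daemonic for Alarm |
| $\rho_2\to\ell'$ | catch | takes Hand to $C_c$, Done to Pool, and Alarm to Leader; daemonic for Idle and Armed |
| $\rho\to\mathrm{Exit}$ | empty | daemonic for Pool |

**Start/End.** The action start takes Start to Home and Pool. All other actions are daemonic for Start. The action end is angelic for Home. Apart from these cases, start and end are daemonic for every state other than Heaven.

This completes the construction, which takes polynomial time.

**Lemma 3.** *$\mathcal M^{(n)}$ can be synchronized for all $n$ iff no run of the reset net reaches $\ell_f$.*

*Proof.* Suppose that no run reaches $\ell_f$. The controller plays start and then keeps the current control state in memory, so it does not matter whether a component marks it. At Home she plays end if Pool is unmarked. Otherwise she begins a round by drawing one leader. At a location she plays ask, followed by quit or obey as the leader demands. At Exit she plays clear. She treats a rule on counter $c$ as follows.

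- For a reset she takes the only edge.
- For a decrement she plays zero if $C_c$ is unmarked, and otherwise draws one component.
- For an increment she plays empty if Pool is unmarked. Otherwise she draws one component and plays probe. She then plays catch if Alarm is marked. If it is not, she plays pass and repeats.

She never needs to distinguish Idle from Armed. Whenever the control is at a location, this location and the numbers of components on the states $C_c$ form a reachable configuration of the net. So the control never reaches $\ell_f$, and no component is sent to Hell.

Each rule gadget is left almost surely; for increments, note that every repetition shrinks Pool. Each ask leads to Quit with probability bounded away from zero. Hence every round ends almost surely, with the leader in Heaven and all workers back on Pool. After at most $n$ rounds, end synchronizes.

Conversely, let $(\ell_0,v_0),\dots,(\ell_k,v_k)$ be a shortest run with $v_0=0$ and $\ell_k=\ell_f$. Assume that $\mathcal M^{(k+2)}$ can be synchronized, and take a winning set $\Gamma$ from Lemma 1. We use three observations.

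1. No view in $\Gamma$ contains $\{\mathrm{Hell}\}$. So a $\Gamma$-safe action is not daemonic for any state occurring in the view.
2. Every view in $\Gamma$ with a non-final refinement has a $\Gamma$-safe action.
3. Suppose a component marks a control state. Then a $\Gamma$-path through a draw from $P$ to $P'$ moves at most one component from $P$ to $P'$, and has no other net effect outside the control graph.

For the third, suppose that split is played with two or more components on Ready. Some successor then marks $\beta$, Left and Right. Every action is daemonic for one of these, so this successor is outside $\Gamma$, and split was not safe.

Say that a view *represents step $i$* if all its beliefs are singletons and

- one component marks $\ell_i$ and one marks Leader,
- at least $v_i(c)$ components mark $C_c$, for every counter $c$,
- at least $k-i$ components mark Pool, and no further state is marked.

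We show by induction that $\Gamma$ contains such a view for every $i\le k$. For $i=k$ this contradicts observations 1 and 2, because every action is daemonic for $\ell_f$.

The action start must be safe at the initial view. So $\Gamma$ contains the view with one component on Home and $k+1$ on Pool. Follow a $\Gamma$-path from there to a final refinement. A worker can reach Heaven only after becoming a leader in the draw that leaves Home. Consider the first such draw that moves a component. It begins with $k+1$ components on Pool, since Home is entered only by start and clear. By observation 3, it ends in a view that represents step $0$.

Now let a view in $\Gamma$ represent step $i<k$, and let $\rho$ be the next rule of the run, acting on counter $c$. The action ask is the only candidate for a safe action, so its successor that marks $\mathrm{Pick}_\rho$ lies in $\Gamma$. There the only candidate is the edge obey into $\rho$. Thus $\Gamma$ contains a view $x$ with the control at $\rho$ and the workers unchanged.

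*If $\rho$ is a reset*, its only edge is safe and leads to a view representing step $i+1$.

*If $\rho$ is a decrement*, then $v_i(c)\ge1$, so zero is unsafe. A $\Gamma$-path to a final refinement must therefore traverse the draw. By observation 3, it then reaches a view representing step $i+1$.

*If $\rho$ is an increment*, the leader's belief in $x$ is $\{\mathrm{Idle},\mathrm{Armed}\}$. Refine it with the point Idle and take a $\Gamma$-path to a final refinement. While the control stays in this gadget, the leader's pointed belief does not change. So catch is never safe, and the path leaves the gadget by empty, with Pool unmarked. Since Pool holds at least $k-i\ge1$ components in $x$, some draw on the way moves a component to Hand.

The first such draw moves exactly one component, and the next action on the path is probe. As this action is $\Gamma$-safe, *all* its successor views lie in $\Gamma$. This includes the one in which the leader's belief is $\{\mathrm{Alarm}\}$. There only catch can be safe, and it leads to a view representing step $i+1$. ∎

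**Theorem 4.** *PartialControl is ACKERMANN-hard. This holds for MDPs in which only two states share a colour, and also for MDPs with only two colours.*

*Proof.* Proposition 2 and Lemma 3 give the first case. For the second, encode the colours of $\mathcal M$ by distinct words in $\{0,1\}^h$, using $0^h$ for Heaven. Give Heaven colour $0$. Replace every other state $q$ by a chain $(q,1),\dots,(q,h)$ whose colours spell the code of $\chi(q)$, and start in $(\mathrm{Start},1)$.

All actions advance along the chain. At $(q,h)$ they act as in $\mathcal M$, leading to Heaven or to the beginning of a chain. Only every $h$-th action matters, and before choosing it the controller has received exactly the information she has in $\mathcal M$. ∎

## 3 The Algorithm

Following Colcombet, Fijalkow and Ohlmann [4], we compute a greatest fixed point over downward-closed sets and analyse each iteration with sequential flows. In our setting safety concerns views, whereas paths concern their refinements. We bound the constants that each iteration introduces, and then the length of the descending chain, in the manner of [9].

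**Sequential Flows.** Let $U$ be a finite set with a distinct source and target, and let $K\ge1$. Let $A$ be a set of *capacity matrices* $U\times U\to\{0,\dots,K,\omega\}$, all of which vanish on edges into the source and out of the target. Say that $r$ tokens *can be routed* if there are $\alpha_1,\dots,\alpha_L\in A$ and $r$ walks of length $L$ from source to target such that, for all $i,v,v'$, at most $\alpha_i(v,v')$ walks use $(v,v')$ in step $i$.

**Proposition 5** (Gimbert, Mascle and Totzke [8, Lemma 14 and Theorem 16]). *If more than $K\,|U|^{536|U|^{12}}$ tokens can be routed, then any number can.*

**Bad Sequences.** A sequence $x_0,x_1,\dots$ in $\mathbb N^d$ is *bad* if $x_i\not\le x_j$ whenever $i<j$.

**Proposition 6** (Figueira et al. [6]; see also [12]). *For every increasing primitive recursive $f$ there is a primitive recursive $p$ with the following property. A bad sequence in $\mathbb N^d$ in which the entries of $x_i$ are at most $f^i(t)$ has length at most $\mathrm{Ack}(p(d+t))$.*

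**Thresholds.** Write $\min(x,T)$ for the vector obtained by truncating every entry of $x$ at $T$. A set of vectors *has threshold $T$* if it contains $x$ exactly when it contains $\min(x,T)$. It then has every larger threshold too.

**Lemma 7.** *There is an increasing primitive recursive function $f$, independent of $\mathcal M$, with the following property. If $\Gamma\subseteq\mathbb N^V$ is downward closed with threshold $T\ge|S|$, then $\Phi(\Gamma)$ is downward closed with threshold $f(T)>T$.*

*Proof.* Put $K=T^2$. We first show that

$$a\text{ is $\Gamma$-safe at }x\iff a\text{ is $\Gamma$-safe at every }x'\le x\text{ with }|x'|\le K.\tag{$*$}$$

Every successor of a view $x'\le x$ extends to a successor of $x$. So safety passes to smaller views. Conversely, suppose that a successor $z$ of $x$ lies outside $\Gamma$. Then so does $\min(z,T)$. This view has at most $T|V|\le K$ elements and is a successor of some $x'\le x$. This proves $(*)$.

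Let $D\subseteq\mathbb N^S$ be the set of refinements that have a $\Gamma$-path to a final one. Deleting components from a $\Gamma$-path leaves a $\Gamma$-path, so $D$ is downward closed. So is $\Phi(\Gamma)$, because a refinement of $x'\le x$ extends to one of $x$.

*Pumping.* For $h\in\mathbb N$ put $N_h=T^{h+T}+2$ and $g(h)=K N_h^{536N_h^{12}}+1$. Let $e\in\mathbb N^S$ have size $h$, and let $X\subseteq S$ be non-empty, with indicator vector $1_X$. We claim that

$$e+g(h)\cdot1_X\in D\quad\Longrightarrow\quad e+r\cdot1_X\in D\ \text{ for all }r.\tag{$**$}$$

Let $U$ consist of a source, a target, and all pairs $(u,w)\in S^h\times S^X$. Then $|U|\le N_h$. A token on $(u,w)$ stands for a bundle of $|X|$ components with pointed beliefs $w$. The tuple $u$ is common to all tokens and describes the $h$ components of $e$.

The set $A$ contains two special matrices, which are zero except as follows. One has capacity $\omega$ from the source to $(u_0,w_0)$, where $u_0$ lists $e$ and $w_0$ lists $X$. The other has capacity $\omega$ to the target from every pair in which all points are final.

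In addition, $A$ contains every capacity matrix $\alpha$ for which there are an action $a$, a tuple $u$ and an entrywise $a$-successor $u'$ of $u$ such that:

1. every edge of non-zero capacity has the form $((u,w),(u',w'))$, where $w'$ is an entrywise $a$-successor of $w$;
2. for every finite multiset of edges within the capacities $\alpha$, the action $a$ is $\Gamma$-safe at the view formed by one copy of $u$ and the bundles $w$ of these edges.

Suppose that $r\ge1$ tokens can be routed. The routing begins and ends with the special matrices. In between, all tokens share their first coordinate, and conditions 1 and 2 turn the routing into a $\Gamma$-path. Hence $e+r\cdot1_X\in D$.

Conversely, take a $\Gamma$-path from $e+r\cdot1_X$ to a final refinement. Group the components outside $e$ into $r$ bundles that start at $w_0$. For each step, let $\alpha$ give each edge the number of bundles using it, with numbers $\ge K$ replaced by $\omega$. Condition 1 is immediate.

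For condition 2, by $(*)$ it suffices to consider at most $K$ components. These come from $u$ and from a multiset of at most $K$ edges within $\alpha$. Such a multiset is contained in the one actually used in this step, so $a$ is safe. Thus $r$ tokens can be routed, and $(**)$ follows from Proposition 5.

*A threshold for $D$.* Define $t_0=1$, $t_{i+1}=t_i+g(Tt_i)$ and $T'=t_{T+1}$. Suppose that $\min(y,T')\in D$. The vector $y$ has at most $T$ entries, so one of the intervals $[t_i,t_{i+1})$ with $0\le i\le T$ contains none of them.

Let $X$ be the set of coordinates where $y$ is at least $t_{i+1}$. If $X$ is empty, then $y=\min(y,T')\in D$. Otherwise let $e$ be $y$ with these coordinates set to zero. We have $|e|\le Tt_i$, and therefore
$$e+g(|e|)\cdot1_X\le\min(y,T').$$
Downward closure and $(**)$ give $y\in D$. So $D$ has threshold $T'$.

*A threshold for $\Phi(\Gamma)$.* Put $f(T)=TT'$, which is increasing and primitive recursive in $T$. If $x\notin\Phi(\Gamma)$, then some refinement $y$ of $x$ is outside $D$, and so is $\min(y,T')$. The view of $\min(y,T')$ is outside $\Phi(\Gamma)$ and lies below $\min(x,f(T))$. Hence $\min(x,f(T))\notin\Phi(\Gamma)$. The other implication is downward closure. ∎

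**Theorem 8.** *PartialControl is ACKERMANN-complete.*

*Proof.* Hardness is Theorem 4. For membership, define
$$\Gamma_0=\mathbb N^V,\qquad \Gamma_{i+1}=\Phi(\Gamma_i),\qquad T_i=f^i(|S|).$$
By monotonicity, the sets $\Gamma_i$ decrease and contain every winning set. By Lemma 7, $\Gamma_i$ is downward closed with threshold $T_i$. We represent it by its intersection with $\{0,\dots,T_i\}^V$.

Steps preserve the number of components, so membership of a given view in $\Phi(\Gamma_i)$ is decided by a search in a finite graph. We can therefore compute $\Gamma_{i+1}$, and compare it with $\Gamma_i$, in time primitive recursive in $T_i$ and $|\mathcal M|$. When the two are equal, $\Gamma_i$ is the largest winning set. By Lemma 1, the instance is then positive iff $T_i\cdot\{q_0\}\in\Gamma_i$.

For every earlier index $i$, choose $x_i\in\Gamma_i\setminus\Gamma_{i+1}$. By truncation we may assume that its entries are at most $T_{i+1}=f^i(T_1)$. If $i<j$, then $x_j\in\Gamma_{i+1}$ and hence $x_i\not\le x_j$. Proposition 6 bounds the number of these indices by $\mathrm{Ack}(p(|V|+T_1))$.

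The total running time is primitive recursive in this number and $|\mathcal M|$. Since $|V|\le|S|\le|Q|2^{|Q|}$, it is at most $\mathrm{Ack}(p'(|\mathcal M|))$ for some primitive recursive $p'$. ∎

## 4 Anonymous Populations

Theorem 8 relies on having one belief per component. An anonymous controller cannot maintain these, because two components can exchange colours without her noticing. We use such exchanges to hide a run of a weighted automaton from her.

**Counter Machines.** A two-counter machine has a finite set $\Delta$ of rules $(\ell,\mathit{op},\ell')$, where $\mathit{op}$ increments a counter, decrements a positive counter, or tests that a counter is zero. We assume that at most one rule is enabled in each configuration. It is undecidable whether the run from $(\ell_0,0,0)$ is finite [11].

From the machine we build a nondeterministic automaton $\mathcal A$ over $\Delta$ with transition weights in $\{-1,0,+1\}$. Detecting incorrect runs by weights is a standard technique; see [1, 5]. The automaton is the disjoint union of the following parts, each with its own initial state.

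1. A single accepting state with a loop of weight $+1$ on every letter.
2. An automaton with all weights $0$ that accepts the words that are not paths from $\ell_0$ in the graph of the machine.
3. For each counter $c$, a non-accepting state with loops of weight $+1$ on increments of $c$, $-1$ on decrements of $c$, and $0$ on other letters. On a zero test of $c$ it may also move, with weight $-1$, to an accepting sink.
4. For each counter $c$, a non-accepting state with the opposite loop weights. On a decrement of $c$ it may also move, with weight $0$, to an accepting sink.

The sinks have loops of weight $0$ on every letter. A run of $\mathcal A$ is *good* if it is accepting and its total weight is non-negative. Its *cost* is its number of transitions of non-zero weight.

**Lemma 9.** *If the run of the machine is finite, there is a $b$ such that every word has a good run of cost at most $b$. If it is infinite, then for every $n$ some word has no good run of cost at most $n$.*

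*Proof.* Consider a correct prefix of the machine's run after which $c$ has value $v$. Moving to the sink on the next letter gives total weight $v-1$ in part 3 and $-v$ in part 4. These runs are therefore good exactly when that letter is a zero test with $v>0$, or a decrement with $v=0$, respectively.

Suppose the machine stops after $k$ steps, and put $b=k+1$. Part 1 handles all words of length at most $k$. In a longer word, the first rule that is not enabled occurs within $k+1$ letters. One of parts 2–4 detects it at cost at most $b$.

If the machine runs forever, take the first $n+1$ rules of its run. The only good run on this word is in part 1, and it costs $n+1$. ∎

**States.** We build an MDP $\mathcal N$ with the conventions of Section 2. Its actions are new, check, end and the letters of $\Delta$. The states Start, Open, Closed, Heaven and Hell have colours of their own. All other states have one of the colours $-,0,+$, which we identify with the weights.

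These states are listed below. Here $q$ ranges over the states of $\mathcal A$. The index $\kappa$ ranges over $\{-,0,+\}$ in the first three rows and over $\{-,+\}$ afterwards. We call a component on a state $(q,\kappa)$ a *reader*.

| State | Colour | new | Letter $\sigma\in\Delta$ | check |
|---|---|---|---|---|
| $\mathrm{Plain}_\kappa$ | $\kappa$ | ignored | ignored | ignored |
| $\mathrm{Dormant}_\kappa$ | $\kappa$ | stays or wakes | ignored | ignored |
| $(q,\kappa)$ | $\kappa$ | Heaven | $(q',\kappa')$ for each $\sigma$-transition $q\to q'$ of weight $\kappa'$; Heaven if there is none | $(q,0)$ if $q$ is accepting, else Heaven |
| $\mathrm{Fresh}_\kappa$ | $\kappa$ | Heaven | $\mathrm{Fresh}_\kappa$, $\mathrm{Swap}_\kappa$ | ignored |
| $\mathrm{Swap}_\kappa$ | $0$ | Heaven | $\mathrm{Used}_\kappa$ | same successors as $\mathrm{Used}_\kappa$ |
| $\mathrm{Used}_+$ | $+$ | Heaven | ignored | $\mathrm{Used}_+$, $\mathrm{Used}_-$ |
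| $\mathrm{Used}_-$ | $-$ | Heaven | ignored | $\mathrm{Used}_+$ |

The state $\mathrm{Dormant}_0$ *wakes* into any $(q,0)$ with $q$ initial, and $\mathrm{Dormant}_\pm$ wakes into $\mathrm{Fresh}_\pm$.

**Start/End.** The action new takes Start to Open, to all Plain and Dormant states, and to all states into which the latter wake. Open ignores letters, check takes Open to Closed, and new takes Closed to Open. The action end is daemonic for Start, Open and all states $(q,\kappa)$. It is angelic for all other states except Hell. Any action not yet specified on Start, Open or Closed is daemonic there.

**Lemma 10.** *$\mathcal N^{(n)}$ has a synchronizing anonymous strategy for every $n$ iff the run of the machine is infinite.*

*Proof.* An *attempt* is a part of a play with actions $\text{new}\cdot w\cdot\text{check}$, where $w\in\Delta^*$. It is *quiet* if the numbers of components of colours $-$, $0$ and $+$ do not change after its first action. An anonymous controller sees whether an attempt is quiet.

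Let $m_\kappa$ be the number of components that move from $\mathrm{Fresh}_\kappa$ to $\mathrm{Swap}_\kappa$ during an attempt. The attempt is quiet exactly if the following three conditions hold.

- (a) Every reader present after new follows an accepting run on $w$.
- (b) On each letter and for each $\kappa\in\{-,+\}$, as many components enter $\mathrm{Swap}_\kappa$ as readers take a transition of weight $\kappa$.
- (c) On check, exactly $m_-$ of the $m_+$ components on $\mathrm{Swap}_+$ or $\mathrm{Used}_+$ move to $\mathrm{Used}_-$.

Indeed, (a) says that no component leaves the three colours. Right after new, no Swap or Used state is marked and all readers have colour $0$. After a letter, the count of colour $\kappa\in\{-,+\}$ therefore differs from its initial value by the number of readers of colour $\kappa$ minus the number of components on $\mathrm{Swap}_\kappa$. This gives (b). After check, $m_-$ components that began with colour $-$ have colour $+$, and (c) says that equally many have changed in the other direction.

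Suppose the machine runs forever. Given $n$, let $w$ be the word from Lemma 9. The controller repeats the attempt for $w$ until it is quiet, and then plays end. Every dormant component almost surely wakes if new is repeated, and goes to Heaven by the following new at the latest. Once only Plain states remain among the three colours, attempts are quiet. So a quiet attempt occurs almost surely.

Assume that this attempt has a reader. By (b) and (c), the weights of the readers' runs sum to $m_+-m_-\ge0$. By (a), one of these runs is good. By (b), its cost is at most $m_++m_-\le n$, contrary to the choice of $w$. So there is no reader, and end synchronizes.

Conversely, suppose the run is finite. Take $b$ from Lemma 9 and assume that an anonymous strategy synchronizes $2b+2$ components. Its first action is new. With positive probability this puts one component on Open, one on $\mathrm{Plain}_0$, and $b$ on each of $\mathrm{Plain}_+$ and $\mathrm{Plain}_-$. Some continuation of positive probability brings all of them to Heaven. Because of the component on Open, the actions up to that point form a word in
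$$(\text{new}\cdot\Delta^*\cdot\text{check})^+\cdot\text{end}.$$

Let $w$ be the word of the last attempt, and fix a good run on $w$ of cost at most $b$. Consider a second play with the same actions. In it, the $2b+1$ formerly plain components are dormant, with the same colours, until the last new, and then all wake. If there is only one attempt, they enter the awake states directly from Start.

The single reader follows the fixed run. The cost bound provides enough fresh components to satisfy (b), and the non-negative weight allows us to satisfy (c). The two plays then show the same colour counts at every step before end. So the second play also has positive probability under the strategy. In it, end sends the reader to Hell, a contradiction. ∎

Since $\mathcal N$ is computable from the machine, Lemma 10 gives our last result.

**Theorem 11.** *AnonymousControl is undecidable.*
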